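\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Rth}{R_{\mathrm{th}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Price of Coexisting Federated Learning:\\ Either Nothing or One Channel Dimension per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) and information transfer (IT) compete for the same wireless uplink. We determine how much IT rate must be given up for learning, over all interactive protocols, when the number $K$ of FL devices is large. Suppose that a model with $d$ parameters must reach an optimality gap of $dK^{-\beta}$. For $\beta<1$, learning is asymptotically free. For $1<\beta<2$, the IT devices lose exactly the value of their $d$ worst real channel dimensions, however many rounds are used. For $\beta>2$, the target is infeasible. We prove this for isotropic quadratic losses at every fixed load, and for all smooth strongly convex losses in a range of slowly vanishing loads. The main step is a new converse. Any protocol that aggregates independent Gaussian vectors with vanishing relative error must fill a $d$-dimensional subspace with interference that cannot be cancelled. The converse allows nonlinear codes, superposition, joint decoding, non-causal channel knowledge, and perfect output feedback to the FL devices. It also shows that threshold-based orthogonal allocation with water-filling attains the sum capacity of IT coexisting with accurate aggregation, in a regime where cut-set bounds predict no loss at all.
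\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model from data that stay on edge devices \cite{mcmahan}. The server mainly needs sums of local updates, and a multiple-access channel can form these sums in the air \cite{nazer07,zhu}. The same uplink also carries ordinary information transfer (IT). An operator therefore needs to know how much data rate a given learning accuracy costs.

Lin, Liu, and Zhang \cite{cflit} posed this question in their framework of coexisting federated learning and information transfer (CFLIT). They maximize the IT sum-rate subject to an FL optimality gap $\epsilon$. Their design gives FL one resource block (RB) for each of the $d$ model parameters in each of $T$ rounds, where $T$ is of order $1/\epsilon$. A threshold rule selects these RBs among those with the weakest IT channels. The optimization is carried out within one architecture, so it does not tell us whether the cost must grow with $T$, or whether FL needs any RBs of its own.

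Two lines of work bear on these questions. The first designs schemes that go beyond orthogonal analog transmission. Refs. \cite{ni1,ni2} superpose FL and IT and use successive cancellation. Lattice codes make sums decodable \cite{nazer11,azimi}, and a decoded sum can be subtracted. The second line proves limits. Refs. \cite{lee,jha1,jha2} give lower bounds for estimation and optimization over Gaussian channels without IT users. Closest to our converse, Frey \emph{et al.} \cite{frey} give inner and outer bounds for simultaneous computation and communication without feedback. Their bounds do not meet, and they note that time sharing attains their inner bound under average power constraints.

These converses bound the amount of information that can cross the channel. Such bounds cannot detect the cost of coexistence with many devices. The total FL power grows with $K$, so the channel has room for about $\ln K$ nats per RB, and the cut-set bounds leave IT its full capacity. FL is also interactive. Its signals depend on earlier outputs, and later rounds might help to cancel earlier interference. A tight converse has to exclude this for arbitrary encoders.

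In this paper, we prove such a converse and give a matching protocol. The contributions are as follows.
\begin{itemize}
\item \emph{Structure of accurate aggregation:} Every interactive protocol that sums $d$-dimensional Gaussian data with small relative error produces interference that is smooth along a subspace of dimension nearly $d$. The subspace may depend on the whole transcript. The bounds are uniform in $K$ and in the blocklength.
\item \emph{Coexistence capacity:} As the relative error vanishes, the IT sum capacity converges to the rate of the threshold rule of \cite{cflit} combined with water-filling. Superposition, lattice coding, and feedback give no gain in this limit.
\item \emph{Exact price of learning:} The price is zero above the accuracy level $\epsilon\asymp d/K$ and is $d$ real dimensions below it. It is paid once, because all rounds but one can be made transparent to IT. Theorem \ref{thm:main} gives the precise statement.
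\end{itemize}

The proofs draw on several known ideas. We use the relation between mutual information and minimum mean-square error (I-MMSE) \cite{gsv}, noise splitting as in \cite{vg,jha2}, and normalized MMSE as a measure of dimension \cite{wv}. Comparing nested estimators follows \cite{rp}, and passing from additivity to linearity follows the approach of \cite{jb}. Our subspace lemma resembles the inverse theorem of \cite{hochman}, which is stated in fixed dimension. The transparent rounds combine random rotation and digit packing as in \cite{jha2} with gradient differences as in \cite{svrg}.

Section II gives the model and the main theorem. Section III develops the converse. Section IV presents the protocol and proves the main theorem. Section V concludes the paper.

\emph{Notations}: Rates are in nats. We write $|\cdot|$ for the Euclidean or Frobenius norm, the size of a set, or the length of an interval, and $\|X\|=(\E|X|^2)^{1/2}$. We let $\mmse(X\mid\cF)=\|X-\E[X\mid\cF]\|^2$. The Fisher information matrix of a random vector $V$ is $J(V)$. The densities of $\mathcal N(0,Q)$ and $\mathcal N(0,\lambda\Id)$ are $\varphi_Q$ and $\varphi_\lambda$.

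\section{System Model and Problem Formulation}

\subsection{Coexistence System Model}
An access point (AP) serves $K$ FL devices and $N$ IT devices over $n/2$ RBs, that is, over $n$ real dimensions. On RB $i$ it receives
\begin{equation}\label{channel}
Y_i=\sum_{k=1}^K h_{k,i}X_{k,i}+\sum_{m=1}^N g_{m,i}U_{m,i}+Z_i .
\end{equation}
The $Z_i$ and $h_{k,i}$ are i.i.d. $\mathcal{CN}(0,1)$. Independently of these, the $g_{m,i}$ are i.i.d., nonzero, and have finite moments of all orders. This covers both Rayleigh and static IT links. The power constraints are
\begin{equation}
\sum_i\E|X_{k,i}|^2\le \frac{nP_1}{2},\qquad \sum_i\E|U_{m,i}|^2\le \frac{nP_2}{2}.
\end{equation}
Unlike \cite{cflit}, we constrain average rather than per-RB power, and we use both real dimensions of an RB.

Let $\Theta$ consist of all fading coefficients and unlimited common randomness. Every node knows $\Theta$ in advance, although our protocol uses the fading only causally.

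\subsection{FL Model}
Device $k$ holds a loss $F_k:\mathbb R^d\to\mathbb R$. The AP outputs an approximate minimizer $\hat w$ of $F=K^{-1}\sum_kF_k$, whose minimum is $F^*$. We fix $0<\mu\le L$ and consider two classes.
\begin{itemize}
\item \emph{General class:} Each $F_k$ is $\mu$-strongly convex and $L$-smooth, and $|\nabla F_k(0)|^2\le2d$.
\item \emph{Quadratic class:} The subclass in which $F_k(w)=\frac\mu2|w|^2-\langle D_k,w\rangle$.
\end{itemize}
The input $X_{k,i}$ may be any function of $(F_k,\Theta,Y_1,\dots,Y_{i-1})$. This permits any number of rounds, any local computation, and any downlink broadcast computed from past outputs.

\subsection{IT Model}
IT device $m$ holds an independent uniform message $W_m$, and its input is a function of $(W_m,\Theta)$. The AP must decode $W=(W_1,\dots,W_N)$.

Let $\bar g=\max_m|g_{m,i}|^2$. For $\alpha\in[0,1)$, the \emph{threshold policy} reserves a fraction $\alpha$ of the RBs for FL. It gives an RB to IT ($b=1$) if $\bar g>q$ and to FL ($b=0$) if $\bar g<q$. The threshold $q$ and the random tie-breaking are chosen so that $\E b=1-\alpha$. When $b=1$, the strongest IT device transmits with power $(\omega-1/\bar g)^+$ \cite{kh}, where $\E[b(\omega-1/\bar g)^+]=NP_2$. Ties between devices are broken uniformly.

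Put $s=\max\{1,\omega\bar g\}$, and define the increasing function
\begin{equation}
c(s)=\ln s-1+1/s,\qquad s\ge1 .
\end{equation}
The sum-rate per RB of the threshold policy is
\begin{equation}\label{Rth}
\Rth(\alpha)=\E[b\ln s]=\frac{NP_2}{\omega}+\E[b\,c(s)].
\end{equation}
In particular, $\Rth(0)$ is the IT sum capacity without FL. Since $\ln(1+\bar gp)\le p/\omega+c(s)$ for all $p\ge0$, no other selection of a fraction $1-\alpha$ of the RBs does better. Discarding IT blocks at random therefore shows that
\begin{equation}\label{thin}
\Rth(\alpha')\ge\frac{1-\alpha'}{1-\alpha}\Rth(\alpha),\qquad\alpha\le\alpha'<1.
\end{equation}

\subsection{Problem Formulation and Main Result}
Fix $K$ and let $n,d\to\infty$ with $d/n\to\alpha$. We call $\alpha$ the \emph{load}. Let $R^*(K,\alpha,\beta)$ be the supremum of the IT sum-rates per RB over all sequences of protocols with vanishing IT error probability that satisfy
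\begin{equation}\label{target}
\E[F(\hat w)-F^*]\le dK^{-\beta}.
\end{equation}
All requirements must hold for every instance in the class. This is the problem of \cite{cflit} with the architecture left free.

\begin{theorem}\label{thm:main}
Let $K\to\infty$ in either of the following settings:
\begin{enumerate}
\item[(i)] the quadratic class, with any fixed $\alpha\in(0,1)$;
\item[(ii)] the general class, with $\alpha=\alpha_K$ such that $\alpha\ln\ln K\to0$ and $\alpha(\ln K)^{1/4}\to\infty$.
\end{enumerate}
Then
\begin{equation}
R^*(K,\alpha,\beta)=\begin{cases}\Rth(0)+o(\alpha),&0<\beta<1,\\ \Rth(\alpha)+o(\alpha),&1<\beta<2.\end{cases}
\end{equation}
For $\beta>2$ and large $K$, the target \eqref{target} is infeasible.
\end{theorem}

\begin{remark}
For quadratic losses with Gaussian $D_k$, the heterogeneity measure $\Gamma=F^*-K^{-1}\sum_k\min F_k$ of \cite{cflit} is about $d/(2\mu)$. The transition thus occurs at $\epsilon\asymp\Gamma/K$. On static unit-gain IT links with $P=NP_2$, the price in setting (ii) for $1<\beta<2$ tends to
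\[
\tfrac12\Big[\ln(1+P)-\frac{P}{1+P}\Big]\ \text{nats per parameter},
\]
whatever the values of $\mu$, $L$, and $P_1$. If water-filling already leaves a fraction $\alpha$ of the RBs idle, as in Rayleigh fading at small load, then $\Rth(\alpha)=\Rth(0)$ and the $d$ dimensions cost no rate.
\end{remark}

\section{Converse Analysis for Interactive Aggregation}
In this section, the devices hold independent data $D_k\sim\mathcal N(0,\Id_d)$ with $d\le n$. For a set $A$ of devices, $D_A$ is the tuple of their data and $S_A=\sum_{k\in A}D_k$. A protocol has \emph{relative error} $\Delta$ if the AP outputs $\hat S$ with
\begin{equation}
\Big\|\hat S-\sum_kD_k\Big\|^2\le\Delta Kd .
\end{equation}
We write $\ell=\ln(1/\Delta)$. We first show that a small $\Delta$ leaves the FL signal uncertain in about $d$ dimensions. We then locate these dimensions in a subspace and bound the IT rate.

\subsection{Preliminaries}
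Multiply \eqref{channel} by $\sqrt2$ and write it in $\mathbb R^n$ as
\[
Y=\sum_kx_k+u+Z,\qquad Z\sim\mathcal N(0,\Id).
\]
Here $u=u(W,\Theta)$, and $x_k=x_k(D_k,\Theta,Y)$ is strictly causal in $Y$. Let $T_A=\sum_{k\in A}x_k$. We relabel the devices by a uniform permutation included in $\Theta$, so that expectations are invariant under permutations of the devices.

Write $Z=B([0,1])$, where $B(I)$ is the increment over $I$ of a standard Brownian motion independent of $(\Theta,W)$ and the data. Let $\cO=(\Theta,W,Y)$ and $\Omega=(\cO,D_1,\dots,D_K)$. Note that $\Omega$ determines $Z$, and the bridge $B(I)-|I|Z$ is independent of $\Omega$.

For an interval $I\subseteq[0,1]$, let $\cF(A,I)$ be generated by $\cO$, $D_{A^c}$, and the increments of $B$ outside $I$. It determines $T_A+B(I)$.

\begin{lemma}\label{lem:post}
Let $A_1,\dots,A_r$ be disjoint sets, let $I_1,\dots,I_r$ be disjoint intervals, and put $V_a=T_{A_a}+B(I_a)$. Condition on $\cO$, all the $V_a$, the data outside the sets, and the increments outside the intervals. Then the $D_{A_a}$ are independent. Relative to its prior, $D_{A_a}$ has density proportional to $\varphi_{|I_a|}(V_a-T_{A_a})$, with the encoders evaluated at the observed $Y$. This is also its law given $\cF(A_a,I_a)$.
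\end{lemma}
\begin{IEEEproof}
Fix $\Theta$, $W$, all data, and the outside increments. By strict causality, the map from $(B(I_a))_a$ to $(V_a)_a$ is triangular in time with unit diagonal. Hence $(V_a)_a$ has density $\prod_a\varphi_{|I_a|}(V_a-T_{A_a})$. The output $Y$ is computed recursively from $(V_a)_a$ without using any $D_{A_a}$. Bayes' rule gives the product form, and the case $r=1$ gives the last claim.
\end{IEEEproof}

For $|A|=j$, $|I|=\lambda$, and an independent $Z'\sim\mathcal N(0,\Id_d)$, let $\cF'$ be generated by $\cF(A,I)$ and $S_A+\sqrt\eta Z'$. Define
\[
m_j(\lambda,\eta)=\frac{\mmse(T_A\mid\cF')}{\lambda},\quad
\tilde m_j(\lambda,\eta)=\frac{\mmse(S_A\mid\cF')}{\eta},
\]
and $\Psi_j(\lambda,\eta)=I(D_A;\cF')$. We omit $\eta$ when the noisy sum is not observed. Clearly $m_j(\lambda,\eta)\le m_j(\lambda)\le n$. We need four further properties.

\emph{(P1)} Both $m_j$ and $\tilde m_j$ are nondecreasing in $j$. Indeed, revealing the data of one device in $A$ turns the problem of size $j+1$ into that of size $j$.

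\emph{(P2)} We have $m_{2j}(2\lambda,2\eta)\ge m_j(\lambda,\eta)$, and likewise for $\tilde m$. To see this, halve the set, the interval, and the variance of the added noise, and reveal the observations of both halves. By Lemma \ref{lem:post}, the halves are then conditionally independent, so their errors add.

\emph{(P3)} We have $\partial_\lambda\Psi_j=-m_j/(2\lambda)$ and $\partial_\eta\Psi_j=-\tilde m_j/(2\eta)$. Indeed, $T_A+Z$ is known from $(\cO,D_{A^c})$, and
\[
T_A+B(I)=(1-\lambda)T_A+\lambda(T_A+Z)+(B(I)-\lambda Z).
\]
This is an observation of $T_A$ in independent Gaussian noise at signal-to-noise ratio $1/\lambda-1$. The I-MMSE formula $\frac{d}{d\gamma}I(X;\sqrt\gamma X+Z')=\frac12\mmse$ \cite{gsv} therefore applies conditionally, despite the feedback.

\emph{(P4)} For a single device, $\cF(A,I)$ reveals the output of a Gaussian channel with feedback and noise variance $\lambda$. The chain rule, the inequality $1+xy\le(1+x)(1+y)$, and Jensen's inequality give
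\begin{equation}\label{single}
\Psi_1(\lambda)\le\frac n2\ln\Big(2+\frac{2P_1}\lambda\Big).
\end{equation}
Since $\mmse(D_k\mid\cO,D_{\{k\}^c})\le\Delta Kd$, the Gaussian rate-distortion bound then yields
\begin{equation}\label{cut}
\Delta K\ge(2+2P_1)^{-n/d}.
\end{equation}

\subsection{Structure of Accurate Protocols}

\begin{lemma}\label{lem:dim}
Let $j_0\le K$ and $\rho$ be powers of two with $j_0\ge1$ and $2\le\rho\le j_0/(\Delta K)$. For every $\lambda\in(0,1]$, there is $t\in[\lambda/2,\lambda]$ such that
\begin{equation}
m_{j_0}(t)\ge d-\frac{2d+2\Psi_1(\lambda)}{\ln\rho}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:dim}.
\end{IEEEproof}

Lemma \ref{lem:dim} bounds only the trace of an error covariance. That trace could come from weak interference spread over all $n$ dimensions, which would cost IT little at high power. To exclude this, we study two large groups of devices.

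Take disjoint sets $A_1,A_2$ and disjoint intervals $I_0,I_1,I_2$ with $|I_1|=|I_2|=\tau$ and $\nu=1-2\tau-|I_0|>0$. Let $\cG$ be generated by $\cO$, $B(I_0)$, and the data $D_{\rm out}$ outside $A_1\cup A_2$. For $a=1,2$, define
\begin{align}
V_a&=T_{A_a}+B(I_a),\qquad Z_0=Z-\textstyle\sum_{i=0}^2B(I_i),\nonumber\\
H_a&=\frac{\Id}{\tau}-\frac{\E[\Cov(T_{A_a}\mid\cF(A_a,I_a))\mid\cG]}{\tau^2},\label{Hdef}
\end{align}
and let $H=H_1+H_2$.

\begin{lemma}\label{lem:fisher}
Conditionally on $\cG$, for $a=1,2$,
\[
0\preceq J(V_a)\preceq H,\qquad \E\Cov(Z_0\mid V_a)\preceq\nu\Id+\nu^2H_a .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:fisher}.
\end{IEEEproof}

\begin{lemma}\label{lem:sub}
There are constants $C$ and $\ell_0$, depending only on $P_1$, with the following property. If $\ell\ge\ell_0$ and $d\ge n\ell^{-1/4}$, then the sets and intervals can be chosen so that $1-\nu\le3\ell^{-1/4}$ and some $\cG$-measurable orthogonal projection $\Pi$ satisfies
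\[
\E\rank\Pi\ge d-Cn\ell^{-1/4},\qquad\E\tr(\Pi H)\le Cn\ell^{-1/2}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:sub}.
\end{IEEEproof}

Together, these lemmas say that the signal of each group has almost no Fisher information along a subspace of dimension about $d$. In that subspace it behaves like strong analog interference.

\subsection{Converse Result}

\begin{theorem}\label{thm:conv}
Let $\sigma\ge1$, and let $s_1,\dots,s_n\ge1$ be functions of $\Theta$ with $\E\ln s_i<\infty$. For all $K$, $N$, and $d\le n$, every protocol with relative error $\Delta\le1/e$ satisfies
\begin{align}
I(W;Y\mid\Theta)\le{}&\frac12\sum_{i=1}^n\E\Big[\frac{\Var(u_i\mid\Theta)}{s_i}+\max\{c(s_i),c(\sigma)\}\Big]\nonumber\\
&-\frac d2\,c(\sigma)+Cn\ell^{-1/4},\label{conv}
\end{align}
where $C$ depends only on $P_1$ and an upper bound on $\sigma$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
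\end{IEEEproof}

\begin{corollary}\label{cor}
Let $R_{\rm agg}(\alpha,\Delta)$ be the supremum, over all $K$ and all protocols, of the IT sum-rates achievable at load $\alpha\in(0,1)$ with relative error $\Delta\le1/e$. Then
\begin{equation}
\Rth(\alpha)\le R_{\rm agg}(\alpha,\Delta)\le\Rth(\alpha)+O(\ell^{-1/4}).
\end{equation}
The implied constant is uniform over $\alpha\le1/2$.
\end{corollary}
\begin{IEEEproof}
Take $s_i=\max\{1,\omega\bar g\}$ on both dimensions of each RB, and take $\sigma=\max\{1,\omega q\}$. The IT inputs are independent given $\Theta$, so the variance terms in \eqref{conv} contribute at most $nNP_2/(2\omega)$. Moreover,
\[
\E\max\{c(s),c(\sigma)\}=\E[b\,c(s)]+\alpha c(\sigma).
\]
Fano's inequality and \eqref{Rth} give the upper bound. It is uniform because $\omega$ and $q$ are bounded for $\alpha\le1/2$.

For the lower bound, use the threshold policy at any $\alpha'>\alpha$, and apply Proposition \ref{prop:analog} below on the reserved RBs. A device with $|D_k|^2>2d$ sends zero, which has negligible effect as $d\to\infty$. The relative error is $O(K^{-1}\ln K)$. Take $K$ large and let $\alpha'\downarrow\alpha$ in \eqref{thin}.
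\end{IEEEproof}

\begin{remark}
Suppose that in each of $T$ rounds, every update is a known function of the past outputs plus fresh standard Gaussian gradient noise. If every round must be aggregated with vanishing relative error, Corollary \ref{cor} applies with $dT$ in place of $d$. For such an algorithm, no physical layer improves on the threshold architecture of \cite{cflit}. The factor $T$ can be removed only by changing what the algorithm aggregates, as we do next.
\end{remark}

\section{Protocol Design with One Analog Round}
We use two ways to estimate $\bar v=K^{-1}\sum_kv_k$. In both, device $k$ holds $v_k\in\mathbb R^d$ with $|v_k|\le r$, and $r$ is known to the AP and the FL devices. The vectors and $r$ may depend on earlier rounds, and the guarantees hold conditionally on those rounds. Constants in this section do not depend on $K$, $d$, or $n$.

\subsection{Analog and Transparent Aggregation}

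\begin{proposition}\label{prop:analog}
Using $\lceil d/2\rceil$ RBs free of IT and expected energy at most $P_1d/4$ per device, the AP can estimate $\bar v$ with mean-square error $O(r^2K^{-2}\ln K)$.
\end{proposition}
\begin{IEEEproof}
Pair the entries into complex symbols $v$. A device sends $\vartheta v/h$ if $|h|^2\ge1/K$ and is silent otherwise. Since $\E[|h|^{-2};|h|^2\ge1/K]\le1+\ln K$, the energy bound holds with $\vartheta^2=P_1d/(4r^2(1+\ln K))$. The estimates $e^{1/K}Y_i/(K\vartheta)$ are unbiased. Their total variance is at most
\[
K^{-2}\big[(e^{1/K}-1)Kr^2+\lceil d/2\rceil e^{2/K}/\vartheta^2\big].
\]
\end{IEEEproof}

From now on, IT follows a threshold policy with bounded water level. It uses i.i.d. Gaussian random codebooks, which the FL protocol does not consult.

\begin{proposition}\label{prop:trans}
Fix $\gamma\in(0,1)$ and let $K$ be large. For any $\delta\in[K^{-\gamma},1/2]$, a \emph{transparent round} estimates $\bar v$ with mean-square error at most $\delta r^2$ while IT keeps transmitting. It uses at most
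\[
\min\Big\{\lceil d/2\rceil,\ 1+O\Big(\frac{d\ln(1/\delta)}{\ln K}\Big)\Big\}
\]
RBs, with expected power $o(1)$ per device and RB. All transparent rounds together reduce the IT sum-rate by $O(1/K)$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:trans}.
\end{IEEEproof}

\subsection{Transparent Refinement}
A transparent round cannot reach an error below order $r^2/K$. Gradient differences, however, have small norm when the iterates are close. The next result uses only such differences.

\begin{proposition}\label{prop:solve}
Fix $\gamma'\in(0,1)$ and let $\varepsilon=K^{-\gamma'/2}$. For large $K$, any instance of the general class, and any public $w,z\in\mathbb R^d$, transparent rounds on $O(d\ln\ln K+\ln K)$ RBs produce $w^+={\sf Solve}_\varepsilon(w,z)$ with
\begin{equation}\label{solve}
\|\nabla F(w^+)-\nabla F(w)+z\|\le\varepsilon|z| .
\end{equation}
\end{proposition}
\begin{IEEEproof}
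See Appendix \ref{app:solve}.
\end{IEEEproof}

The learning protocol has four steps.
\begin{enumerate}
\item Estimate $\nabla F(0)$ by $z_0$ in a transparent round with $\delta=\varepsilon^2$.
\item Set $w_1={\sf Solve}_\varepsilon(0,z_0)$. If $\beta<1$, output $w_1$.
\item Estimate $\nabla F(w_1)$ by $z_1$ in one analog round on RBs reserved by the threshold policy.
\item Output $w_2={\sf Solve}_\varepsilon(w_1,z_1)$.
\end{enumerate}

\subsection{Performance Analysis}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Converse.} The output $Y$ is a function of $(u+Z,\Theta)$ and the losses, so $R^*\le\Rth(0)$. Now run the protocol on quadratic losses with Gaussian $D_k$, replacing $D_k$ by zero when $|D_k|^2>2d$. For these losses,
\[
F(\hat w)-F^*=\frac1{2\mu}\Big|\mu\hat w-K^{-1}\sum_kD_k\Big|^2 .
\]
The replacement has negligible effect as $d\to\infty$. Hence $\hat S=K\mu\hat w$ has relative error $\Delta=3\mu K^{1-\beta}$ for large $d$. If $\beta>1$, Corollary \ref{cor} gives
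\[
R^*\le\Rth(\alpha)+O((\ln K)^{-1/4})=\Rth(\alpha)+o(\alpha).
\]
If $\beta>2$, then \eqref{cut} fails for large $K$, because $1/\alpha=o(\ln K)$.

\emph{Achievability in (i).} It suffices to estimate $K^{-1}\sum_kD_k$ once. For $\beta<1$, use one transparent round with $\delta=K^{-\gamma}$ and $\gamma\in(\beta,1)$, and reserve no RBs. For $1<\beta<2$, use one analog round as in Corollary \ref{cor}.

\emph{Achievability in (ii).} By \eqref{solve},
\[
\|\nabla F(w_1)\|\le\varepsilon\|z_0\|+\|z_0-\nabla F(0)\|=O(\varepsilon\sqrt d).
\]
Recall that $F(w)-F^*\le|\nabla F(w)|^2/(2\mu)$. For $\beta<1$, choose $\gamma'\in(\beta,1)$. Then $w_1$ meets \eqref{target}, and no RBs are reserved.

For $1<\beta<2$, choose $\gamma'\in(\beta/2,1)$. In Step 3 take $r=\sqrt{2d}+L|w_1|$. Strong convexity gives $\E r^2=O(d)$. Therefore
\begin{align*}
\|\nabla F(w_2)\|&\le\varepsilon\|z_1\|+\|z_1-\nabla F(w_1)\|\\
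&=O\big(\sqrt d\,(K^{-\gamma'}+K^{-1}\sqrt{\ln K})\big),
\end{align*}
and $w_2$ meets \eqref{target} with room to spare.

The transparent rounds occupy a fraction $\theta=O(\alpha\ln\ln K)=o(1)$ of the RBs. Place them at the two ends of the horizon, and use the threshold policy at $\alpha'=\alpha/(1-\theta)+\alpha^2$ throughout. With probability tending to one as $n\to\infty$, the middle part contains enough reserved RBs for Step 3. Otherwise the AP outputs $0$, whose gap is $O(d)$. The FL energy is at most $P_1d/4+o(1)\,n\le nP_1/2$. By \eqref{thin}, the IT sum-rate is at least $\Rth(\alpha')-O(1/K)\ge\Rth(\alpha)-o(\alpha)$.
\end{IEEEproof}

\section{Conclusions}
We determined the IT rate that can coexist with many-device FL when all interactive protocols are allowed. Accurate aggregation must occupy a subspace, and threshold allocation places that subspace where it costs least. In the settings of Theorem \ref{thm:main}, learning needs one such aggregation below the level $\Gamma/K$ and none above it.

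The results are asymptotic, and the converse gap closes only logarithmically. The transparent rounds rely on average power constraints, since they use rare high-power bursts. We have not settled the critical exponents $\beta=1$ and $\beta=2$, the general class outside the stated range of loads, or the full IT capacity region.

\appendices

\section{Proof of Lemma \ref{lem:dim}}\label{app:dim}
For powers of two $j\le j_0$, use (P3) to define
\begin{align*}
\chi_j&=\Psi_j(\tfrac\lambda2,j)-\Psi_j(\lambda,j)=\int_{\lambda/2}^\lambda m_j(t,j)\frac{dt}{2t},\\
\psi_j&=\Psi_j(\lambda,\tfrac j\rho)-\Psi_j(\lambda,j)=\int_{j/\rho}^j\tilde m_j(\lambda,\eta)\frac{d\eta}{2\eta}.
\end{align*}
Put $\chi_j=0$ for $j<1$. By (P2) and then (P1), for $j\le j_0/2$,
\begin{align*}
\psi_{2j}&\ge\Psi_j(\tfrac\lambda2,\tfrac j\rho)-\Psi_j(\tfrac\lambda2,j)\\
&=\psi_j+\int_{\lambda/2}^\lambda m_j(t,\tfrac j\rho)\frac{dt}{2t}-\chi_j
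\ \ge\ \psi_j+\chi_{j/\rho}-\chi_j .
\end{align*}
Sum over $j=1,2,4,\dots,j_0/2$. All but at most $\log_2\rho$ of the terms $\chi_j$ cancel. Since $m_j(t,j)\le m_{j_0}(t)$,
\begin{equation}\label{tele}
\psi_1-\psi_{j_0}\le\log_2\rho\int_{\lambda/2}^\lambda m_{j_0}(t)\frac{dt}{2t}.
\end{equation}

The estimate $\hat S-S_{A^c}$ shows that $\tilde m_{j_0}(\lambda,\eta)\le\Delta Kd/\eta$. Hence $\psi_{j_0}\le\Delta Kd\rho/(2j_0)\le d/2$. Also,
\[
\Psi_1(\lambda,\tfrac1\rho)\ge\tfrac d2\ln\rho,\qquad\Psi_1(\lambda,1)\le\Psi_1(\lambda)+\tfrac d2\ln2,
\]
where the second bound holds because the two observations are independent given the device's data. The left side of \eqref{tele} is thus at least $\frac d2\ln\rho-d-\Psi_1(\lambda)$. The right side is $\frac12\ln\rho$ times an average of $m_{j_0}(t)$ over $[\lambda/2,\lambda]$. This proves the lemma.

\section{Proof of Lemma \ref{lem:fisher}}\label{app:fisher}
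Condition on $\cG$, which determines $y=V_1+V_2+Z_0$. Let $f_a(v)$ be the average of $\varphi_\tau(v-T_{A_a})$ over the prior of $D_{A_a}$, with the encoders evaluated at the observed $Y$. The change of variables in Lemma \ref{lem:post} shows that $(V_1,V_2)$ has density
\begin{equation}\label{joint}
\pi(v_1,v_2)=\frac{f_1(v_1)f_2(v_2)\varphi_\nu(y-v_1-v_2)}{p(Y)},
\end{equation}
where $p$ is the density of $Y$ given $(\Theta,W,D_{\rm out},B(I_0))$. Differentiating the Gaussian mixture $f_a$ twice gives $\E[-\nabla^2\ln f_a(V_a)]=H_a$.

The density $\pi$ is a location mixture of Gaussians with a fixed nonsingular covariance, and so are its marginals. Their Fisher matrices therefore equal the expected negative Hessians of their logarithms. It follows that the vector $(\nabla_{v_1}-\nabla_{v_2})\ln\pi$ has second-moment matrix $H_1+H_2$. Its conditional mean given $V_1$ is the score of $V_1$, so $J(V_1)\preceq H$.

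The density of $V_2$ is proportional to $f_2(v)(f_1*\varphi_\nu)(y-v)$. Differentiating twice gives
\[
0\preceq J(V_2)=H_2+\frac{\Id}{\nu}-\frac{\E\Cov(Z_0\mid V_2)}{\nu^2}.
\]
The remaining claims follow by exchanging the indices.

\section{Proof of Lemma \ref{lem:sub}}\label{app:sub}
\emph{Step 1: A scale at which the MMSE is flat.} Let $p=\lceil\ell^{3/4}\rceil$ and $\delta=n/p$. By \eqref{cut}, $\ln K\ge\ell-O(\ell^{1/4})$. For large $\ell$, the largest power of two $j_0\le2^{-4p-3}K$ is therefore at least one. The largest admissible $\rho$ in Lemma \ref{lem:dim} satisfies $\ln\rho\ge\ell/2$. Apply that lemma at noise level $4^{-p}$ and use \eqref{single}. We obtain $t\in[4^{-p}/2,4^{-p}]$ with
\[
m_{j_0}(t)\ge d-O(np/\ell)=d-O(n\ell^{-1/4}).
\]
By (P1) and (P2), the numbers $m_{4^ij_0}(2^it)$, $0\le i\le p$, are nondecreasing and lie in $[0,n]$. So some $(j,\lambda)=(4^ij_0,2^it)$ with $i<p$ has $m_{4j}(2\lambda)\le m_j(\lambda)+\delta$. Writing $m=m_j(\lambda)$, we get
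\begin{equation}\label{flat}
m\ge d-O(n\ell^{-1/4}),\quad \max\{m_{2j}(\lambda),m_{2j}(2\lambda)\}\le m+\delta .
\end{equation}
Also $\lambda\le2^{-p}$, so $\lambda n\le\delta$.

\emph{Step 2: The estimation error is almost linear in the noise.} For any set $A$ and interval $I$ with $|I|<1$, define
\[
e(A,I)=\frac{\E[T_A\mid\cF(A,I)]-T_A}{\sqrt{|I|}},\quad
\xi_I=\frac{B(I)-|I|Z}{\sqrt{|I|(1-|I|)}} .
\]
The vector $\xi_I$ is standard Gaussian and independent of $\Omega$. By Lemma \ref{lem:post}, $e(A,I)$ is a function of $(\Omega,\xi_I)$, and this function depends on $I$ only through $|I|$. For $|A|=j$ and $|I|=\lambda$, expand it in Hermite polynomials of $\xi_I$:
\[
e(A,I)=b_A+\Gamma_A\xi_I+e^{\ge2}.
\]
The vector $b_A$ and the matrix $\Gamma_A$ are functions of $\Omega$, and $e^{\ge2}$ collects the degrees at least two. Let $\pi_0,\pi_1,\pi_2$ be the squared norms of the three terms. Then $\pi_0+\pi_1+\pi_2=m$ and $\pi_1=\|\Gamma_A\|^2$.

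Let $A'$ be a set of size $j$ disjoint from $A$. Up to scaling, $e(A,I)$ and $e(A\cup A',I)$ are the errors in estimating $B(I)$ from nested $\sigma$-fields. By \eqref{flat}, their squared distance is at most $\delta$. The same holds with $A'$ in place of $A$. Hence $\|e(A,I)-e(A',I)\|^2\le4\delta$, and
\begin{equation}\label{close}
\|b_A-b_{A'}\|^2+\|\Gamma_A-\Gamma_{A'}\|^2\le4\delta .
\end{equation}

Let $I'$ be an interval of length $\lambda$ adjacent to $I$, and put $e=e(A,I)$ and $e'=e(A',I')$. By Lemma \ref{lem:post}, $\E\langle e,e'\rangle=0$. The vectors $\xi_I$ and $\xi_{I'}$ have correlation $-\lambda/(1-\lambda)$, so the positive degrees contribute at most $2\lambda n$ in absolute value to $\E\langle e,e'\rangle$. Consequently,
\[
\pi_0=\E\langle b_A,b_{A'}\rangle+\tfrac12\|b_A-b_{A'}\|^2\le4\delta .
\]

Next, $\bar e=(e+e')/\sqrt2$ and $e(A\cup A',I\cup I')$ are also estimation errors for nested $\sigma$-fields. By \eqref{flat}, their squared distance is at most $\delta$. Let $\mathsf P$ be conditional expectation given $(\Omega,\xi_{I\cup I'})$. It fixes the second error, so $\|\mathsf P\bar e\|^2\ge m-\delta$. The squared correlation of $\xi_I$ and $\xi_{I\cup I'}$ is $(1-2\lambda)/(2-2\lambda)\le1/2$. Thus $\mathsf P$ multiplies the squared norm of the degree-$k$ term by at most $2^{-k}$, and
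\[
m-\delta\le\|\mathsf Pe\|^2+\|\mathsf Pe'\|^2\le2\pi_0+\pi_1+\tfrac12\pi_2 .
\]
We conclude that
\begin{equation}\label{linear}
\pi_2\le10\delta,\qquad\pi_1\ge m-14\delta .
\end{equation}

\emph{Step 3: A reference group reveals the linear map.} Let $r=\lfloor p^{-1/3}/\lambda\rfloor$ and $\tau=r\lambda$. Since $(2r+1)j\le2^{4p+3}j_0\le K$, there are disjoint sets $A^0,\dots,A^{2r}$ of size $j$. Let $A_1$ be the union of $A^1,\dots,A^r$, and let $A_2$ be the union of $A^{r+1},\dots,A^{2r}$. Partition $I_1$ and $I_2$ correspondingly into intervals $I^1,\dots,I^{2r}$ of length $\lambda$. Let $|I_0|=2\lambda$, and let $I^0$ be the first half of $I_0$. For large $\ell$, we have $1-\nu\le3\ell^{-1/4}$ and $\tau\ge p^{-1/3}/2$.

For $0\le a\le2r$, define the positive semidefinite matrix
\[
C_a=\lambda^{-1}\E\big[\Cov(T_{A^a}\mid\cF(A^a,I^a))\mid\Omega,B(I_0)\big].
\]
For $a=0$, the covariance is a function of $(\cO,D_{A^0},B(I^0))$. Given $(\Omega,B(I_0))$, the increment $B(I^0)$ is $\mathcal N(B(I_0)/2,\lambda\Id/2)$. Hence $C_0$ is $\cG$-measurable.

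By Lemma \ref{lem:post}, the Jacobian of $e(A,I)$ with respect to $\xi_I$ equals $\sqrt{1-\lambda}\Cov(T_A\mid\cF(A,I))/\lambda$. Each $\xi_{I^a}$ is a function of $(\Omega,B(I_0))$ plus $\varrho\zeta$, where $\zeta$ is an independent standard Gaussian vector and $\varrho^2\ge1/2$. Indeed, $\varrho^2=1/(2-2\lambda)$ for $a=0$, and $\varrho^2=1-O(\lambda^2)$ otherwise. Gaussian integration by parts in $\zeta$ gives
\[
\varrho\sqrt{1-\lambda}\,C_a=\varrho\,\Gamma_{A^a}+\E[e^{\ge2}\zeta^{T}\mid\Omega,B(I_0)].
\]
By Bessel's inequality, $\|\sqrt{1-\lambda}\,C_a-\Gamma_{A^a}\|^2\le2\pi_2$. Integration by parts in $\xi_{I^a}$ also gives $\Gamma_{A^a}=\sqrt{1-\lambda}\,\E[C_a\mid\Omega]$. With \eqref{close} and \eqref{linear}, we obtain
\begin{equation}\label{Ca}
\|C_a-C_0\|^2=O(\delta),\qquad\|C_a\|^2\ge m-14\delta .
\end{equation}

\emph{Step 4: The projection.} Let $M=\frac1{2r}\sum_{a\ge1}\E[C_a\mid\cG]$, so that $\E\tr M=m$. For a uniformly random index $a\ge1$, $M$ is the best $\cG$-measurable mean-square approximation of $C_a$. It is therefore at least as good as $C_0$, and \eqref{Ca} yields
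\[
\|M\|^2\ge\frac1{2r}\sum_{a\ge1}\big(\|C_a\|^2-\|C_a-C_0\|^2\big)\ge m-O(\delta).
\]
Thus $\E\tr(M(\Id-M))=O(\delta)$.

In \eqref{Hdef}, reveal the observations $T_{A^a}+B(I^a)$ of the $r$ subgroups. Lemma \ref{lem:post} and the law of total covariance give $H\preceq\frac2\tau(\Id-M)$. Since $H\succeq0$ by Lemma \ref{lem:fisher}, all eigenvalues of $M$ lie in $[0,1]$. Let $\Pi$ project onto the eigenspaces with eigenvalue at least $1/2$. Then
\begin{align*}
\rank\Pi&\ge\tr M-2\tr(M(\Id-M)),\\
\tr(\Pi H)&\le\tfrac4\tau\tr(M(\Id-M)).
\end{align*}
Take expectations, and use \eqref{flat} and $\delta/\tau=O(n\ell^{-1/2})$.

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Let $Q=\operatorname{diag}(s_i)$ and $\tilde u=u-\E[u\mid\Theta]$. Data processing, followed by comparison with $\mathcal N(\E[u\mid\Theta],Q)$, gives
\begin{align*}
I(W;Y\mid\Theta)&\le I(W;u+Z\mid\Theta)\\
&\le\Phi\triangleq\frac12\sum_i\E\Big[\frac{\tilde u_i^2}{s_i}+c(s_i)\Big].
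\end{align*}
This proves \eqref{conv} when $\ell$ is bounded or $d<n\ell^{-1/4}$. In the remaining case, take the sets, intervals, and projection of Lemma \ref{lem:sub}.

\emph{Step 1: A reference system.} Run the same FL encoders with $u+Z_0$ replaced by an independent $\mathcal N(\E[u\mid\Theta],Q)$ vector. Given $(\Theta,D_{\rm out},B(I_0))$, the output has a density $\tilde p$ that does not depend on $W$. In the notation of \eqref{joint},
\[
\tilde p(Y)=\iint f_1(v_1)f_2(v_2)\varphi_Q(\tilde u+y-v_1-v_2)\,dv_1dv_2 .
\]
Since $W$ is independent of $(\Theta,D_{\rm out},B(I_0))$,
\begin{equation}\label{ref}
I(W;Y\mid\Theta)\le\E\ln\frac{p(Y)}{\tilde p(Y)} .
\end{equation}
In Steps 2 and 3, all laws, entropies, and expectations are conditional on $\cG$.

\emph{Step 2: A coupling with the same marginals.} Let $1/\sigma_l$ be the eigenvalues of $\Pi Q^{-1}\Pi$ on the range of $\Pi$, so that $\sigma_l\ge1$. Let $\Lambda$ have the same eigenvectors, with eigenvalues $\Lambda_l=\min\{\sigma_l,\sigma\}-1$, and let it vanish on $\ker\Pi$. Put $\Xi=\Lambda(\Id+\Lambda)^{-1}\preceq\Pi$ and $\varsigma=\tr(\Pi H)$. Exchanging the two groups if necessary, assume that $\tr(\Xi H_2)\le\frac12\tr(\Xi H)\le\varsigma/2$.

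Draw $G\sim\mathcal N(0,\Lambda)$ independently. For $t\in[0,1]$, Lemma \ref{lem:fisher} gives $J(V_1+\sqrt tG)\preceq J(V_1)\preceq H$. By de Bruijn's identity,
\begin{equation}\label{db}
h(V_1+G)-h(V_1)\le\tfrac12\tr(\Lambda H)\le\sigma\varsigma/2 .
\end{equation}
The law of $V_1+\sqrt tG$ solves the continuity equation with velocity equal to $-\Lambda/2$ times its score. The quadratic Wasserstein distance between the endpoints of such a curve is at most the time integral of the $L^2$ norm of the velocity \cite[Thm. 8.3.1]{ags}. Hence we can generate, from $V_1+G$ alone, a vector $\tilde V_1$ with the law of $V_1$ such that $E=\tilde V_1-V_1-G$ satisfies
\begin{equation}\label{transport}
\E E=0,\qquad\E|E|^2\le\tfrac14\tr(\Lambda^2H)\le\sigma^2\varsigma/4 .
\end{equation}

Apply Jensen's inequality to $\tilde p(Y)$ with the law of $(\tilde V_1,V_2)$:
\begin{align*}
\ln\tilde p(Y)\ge{}&h(\tilde V_1,V_2)+\E\ln f_1(\tilde V_1)+\E\ln f_2(V_2)\\
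&+\E\ln\varphi_Q(\tilde u+Z_0-G-E).
\end{align*}
On the other hand, \eqref{joint} gives
\[
\ln p(Y)=h(V_1,V_2)+\textstyle\sum_a\E\ln f_a(V_a)+\E\ln\varphi_\nu(Z_0).
\]
These terms are finite, because the densities are bounded and the conditional second moments are finite almost surely. The terms with $f_1$ and $f_2$ contain the unknown encoders. They cancel because the marginals agree, and we are left with
\begin{align}
\ln\frac{p(Y)}{\tilde p(Y)}\le{}&I(\tilde V_1;V_2)-I(V_1;V_2)\nonumber\\
&+\E\ln\frac{\varphi_\nu(Z_0)}{\varphi_Q(\tilde u+Z_0-G-E)}.\label{gibbs}
\end{align}

\emph{Step 3: The drop in mutual information.} By data processing and $V_1=y-V_2-Z_0$,
\begin{align*}
I(\tilde V_1;V_2)-I(V_1;V_2)\le{}&h(V_1+G)-h(V_1)\\
&-I(G;G-Z_0\mid V_2).
\end{align*}
Estimate $G$ by $\Xi(G-Z_0+\E[Z_0\mid V_2])$. In the eigenbasis of $\Lambda$, let $\Xi_l$ and $k_l$ be the diagonal entries of $\Xi$ and $\E\Cov(Z_0\mid V_2)$. The error in coordinate $l$ has variance $\Xi_l(1+\Xi_l(k_l-1))$. The Gaussian maximum-entropy bound and Lemma \ref{lem:fisher} give
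\begin{align*}
I(G;G-Z_0\mid V_2)&\ge\frac12\sum_l\big[\ln(1+\Lambda_l)-\Xi_l(k_l-1)\big]\\
&\ge\tfrac12\ln\det(\Id+\Lambda)-\varsigma/4 .
\end{align*}
With \eqref{db}, the first line of the right side of \eqref{gibbs} is at most $\sigma\varsigma-\frac12\ln\det(\Id+\Lambda)$.

\emph{Step 4: Averaging.} We now also average over $\cG$. Both $\tilde u$ and $Q$ are $\cG$-measurable, so $\tilde u$ has no cross terms with $G$ or $E$. The vector $Z_0\sim\mathcal N(0,\nu\Id)$ is independent of $(\tilde u,Q)$. Since $Q^{-1}\preceq\Id$, the terms containing $E$ contribute at most
\[
\|Z_0-G\|\,\|E\|+\tfrac12\|E\|^2=O(n\ell^{-1/4}),
\]
by \eqref{transport} and Lemma \ref{lem:sub}. Also $-\ln\nu=O(\ell^{-1/4})$. The last term of \eqref{gibbs} therefore has mean at most $\Phi+\frac12\E\tr(Q^{-1}\Lambda)+O(n\ell^{-1/4})$. From \eqref{ref},
\begin{align*}
I(W;Y\mid\Theta)\le{}&\Phi-\frac12\E\sum_l\Big[\ln(1+\Lambda_l)-\frac{\Lambda_l}{\sigma_l}\Big]\\
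&+O(n\ell^{-1/4}).
\end{align*}
Each bracket is at least $c(\min\{\sigma_l,\sigma\})$. By Cauchy interlacing, the $l$-th smallest $\sigma_l$ is at least the $l$-th smallest $s_i$. Hence the sum over $l$ is at least
\[
c(\sigma)\rank\Pi-\sum_{i=1}^n\big(c(\sigma)-c(s_i)\big)^+ .
\]
The rank bound in Lemma \ref{lem:sub} now gives \eqref{conv}.

\section{Proof of Proposition \ref{prop:trans}}\label{app:trans}
Set $\eta=(1-\gamma)/5$, $a=K^{\eta/2}$, and
\[
t^2=2\ln\frac{36}\delta,\quad j=\Big\lceil\frac{9t^2}\delta\Big\rceil,\quad p=1+\Big\lfloor\frac{\eta\ln K}{\ln(j+1)}\Big\rfloor .
\]
For large $K$, we have $j\le K^{1-4\eta}$ and $\ln(j+1)=O(\ln(1/\delta))$.

\emph{Encoding.} The devices apply a fresh common Haar rotation and clip each coordinate to $[-tr/\sqrt d,tr/\sqrt d]$. They round each coordinate to an endpoint, independently and without bias, which gives one bit. Each real dimension carries $p$ coordinates, so $\lceil d/(2p)\rceil$ RBs suffice.

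On each RB, only the $j$ devices with the largest $|h_{k,i}|$ transmit. They form a uniform random subset. Each treats its $p$ bits as the digits of an integer in base $j+1$, and inverts its channel so that $a$ times this integer arrives. The AP rounds each real output to the nearest multiple of $a$. No carries occur, so it can read off the $p$ bit counts. It forms the sample means, limits them to the clipping range, and undoes the rotation.

\emph{Accuracy.} A rotated coordinate exceeds $xr/\sqrt d$ in magnitude with probability at most $2e^{-x^2/2}$. Clipping thus causes mean-square error at most $4e^{-t^2/2}r^2=\delta r^2/9$. Sampling and rounding have total variance at most $t^2r^2/j\le\delta r^2/9$. Every moment of $u_i+Z_i$ is bounded, so a dimension is decoded incorrectly with probability $O(K^{-2})$. This contributes $O(t^2r^2K^{-2})\le\delta r^2/9$. The triangle inequality gives the total $\delta r^2$.

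\emph{Power.} Let $x_{(j)}$ be the $j$-th largest of the $K$ gains. Since $j\le K/2$, we have $\Pr(x_{(j)}<x)\le(4x)^{K/2}$, and hence $\E[1/x_{(j)}]\le8$. The expected power of a device is at most
\[
8\cdot\frac jK\cdot4a^2(j+1)^{2(p-1)}\le32K^{-\eta}.
\]

\emph{Transparency.} On every IT block, the IT decoder reduces both real outputs modulo $a$. This removes the FL signal exactly and leaves a memoryless channel. The loss of mutual information per dimension is at most the entropy of the integer nearest to $(u_i+Z_i)/a$. That integer has mean absolute value $O(K^{-2})$, so its entropy is $O(1/K)$. The random coding theorem for memoryless channels with known state completes the proof.

\section{Proof of Proposition \ref{prop:solve}}\label{app:solve}
Let $\kappa=L/\mu$, and use Proposition \ref{prop:trans} with some $\gamma\in(\gamma',1)$. A transparent round can estimate $\nabla F(w')-\nabla F(w)$ with $r=L|w'-w|$. We define ${\sf Solve}_\varepsilon$ recursively in $\varepsilon$.

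\emph{Base case $\varepsilon\ge1/12$.} Let $w^\circ$ satisfy $\nabla F(w^\circ)=\nabla F(w)-z$, so that $|w^\circ-w|\le|z|/\mu$. Start from $w^0=w$ and iterate $w^{t+1}=w^t-(z+\hat v^t)/L$, where $\hat v^t$ estimates $\nabla F(w^t)-\nabla F(w)$ with $\sqrt\delta=1/(48\kappa^2)$. An exact step contracts the distance to $w^\circ$ by the factor $1-1/\kappa$. Thus $e_t=\|w^t-w^\circ\|$ satisfies
\[
e_{t+1}\le\Big(1-\frac1{2\kappa}\Big)e_t+\frac{e_0}{48\kappa^2}.
\]
After $\lceil2\kappa\ln(24\kappa)\rceil$ steps, $e_t\le e_0/(12\kappa)$. The left side of \eqref{solve} is then at most $Le_t\le|z|/12$.

\emph{Recursive case $\varepsilon<1/12$.} Let $\varepsilon'=\sqrt{\varepsilon/3}$ and $w'={\sf Solve}_{\varepsilon'}(w,z)$. By strong convexity, $L\|w'-w\|\le2\kappa|z|$. Estimate $\nabla F(w')-\nabla F(w)$ by $\hat v$ with $\sqrt\delta=\varepsilon/(6\kappa)$. Its error $e$ satisfies $\|e\|\le\varepsilon'^2|z|$. Put $z'=z+\hat v$, so that $\|z'\|\le2\varepsilon'|z|$, and return $w^+={\sf Solve}_{\varepsilon'}(w',z')$. Then
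\[
\nabla F(w^+)-\nabla F(w)+z=[\nabla F(w^+)-\nabla F(w')+z']-e,
\]
whose norm is at most $3\varepsilon'^2|z|=\varepsilon|z|$.

\emph{Cost.} Each level of recursion halves $\ln(1/(3\varepsilon))$. There are therefore $O(\ln\ln K)$ levels and $O(\ln K)$ calls. Level $i$ has $2^i$ calls, and each uses $O(1+2^{-i}d)$ RBs apart from its subcalls. The total is $O(d\ln\ln K+\ln K)$.

\end{document}
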